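# Powell's Hybrid Method Without Special Iterations: Termination and Convergence to Nonstationary Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moré and Trangenstein asked whether the two global convergence theorems for Powell's hybrid method survive when Broyden's update is used without special iterations. We prove that the first does, under its original hypotheses: the computed gradients are not bounded away from zero. The second, which says that a limit of the iterates is stationary, is false, and its failure is stable. Consider any nonstationary fold of a $C^2$ mapping at which the sum of squares has positive curvature along the null vector. There is then an open set of nearby mappings and of initial data for which the iterates converge to a nonstationary point with probability as close to one as desired. Here the update uses Powell's determinant safeguard, and the step-bounds have a random variation, which may be arbitrarily small. After one variable is rescaled, the same happens when the initial matrix is the exact Jacobian. We also show that the second theorem is restored if the Jacobian is recomputed whenever the computed gradient becomes small.

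## 1. Introduction

Given $F:R^n\to R^n$, Powell's [7] hybrid method seeks a solution of $F(x)=0$ by reducing $\psi(x)=\frac12\|F(x)\|^2$. It takes dogleg steps based on Broyden's [1] approximation $J_k$ to the Jacobian. It also spends function values on "special iterations," which keep the steps uniformly linearly independent.

Two global results are known for this algorithm. Powell [7] proved that the computed gradient $J_k^TF(x_k)$ becomes arbitrarily small. Moré and Trangenstein [6] proved that if the iterates converge to $x^*$, then $F'(x^*)^TF(x^*)=0$. In [6, Section 7] they asked whether these results remain true if the special iterations are omitted. We answer both parts of the question.

There is reason to hope that special iterations are unnecessary. Griewank [3] and Li and Fukushima [4] obtained global convergence of line search versions of Broyden's method without them, when the Jacobian is nonsingular throughout the relevant region. For interpolation methods, Fasano, Morales and Nocedal [2] found that the analogous geometry steps can often be dropped in practice. Scheinberg and Toint [10] showed by example that those steps cannot be dropped altogether. A single example, however, leaves open whether a small perturbation restores convergence.

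Section 2 describes the method, and Section 3 shows that Powell's result holds without special iterations and with no new hypothesis. In particular, we do not assume that $\{J_k\}$ is bounded or that $F'$ is Lipschitz continuous.

Our main results are in Sections 4 and 5. The hybrid method was designed because Newton's method with a line search can stall where $F'$ is singular and $\psi$ is not stationary. We show that without special iterations the hybrid method stalls near such points too. This can happen at every fold at which $\psi$ has positive curvature along the null vector. Small changes in the mapping and the initial data do not remove the failure, and the computed gradient tends to zero, so the failure is reported as a stationary point. These results hold with high probability, and they assume Powell's determinant safeguard and slightly randomized step-bounds. Section 6 gives a remedy.

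We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $F_k$ for $F(x_k)$.

## 2. Powell's Hybrid Method

Fix $\rho\in(0,1)$, $0<\rho_1\le\rho_2<1\le\mu$ and $\bar\Delta>0$. Iteration $k$ starts from a point $x_k$, a nonsingular matrix $J_k$ and a step-bound $\Delta_k\in(0,\bar\Delta]$. The method stops if $F_k=0$. Otherwise put

$$\Phi_k(p)=\tfrac12\|F_k+J_kp\|^2,\quad g_k=J_k^TF_k,\quad p_k^N=-J_k^{-1}F_k,\quad \hat p_k=-\frac{\|g_k\|^2}{\|J_kg_k\|^2}\,g_k .$$

If $\|p_k^N\|\le\Delta_k$, the step is $p_k=p_k^N$. If not, $p_k$ is the point of norm $\Delta_k$ on the polygonal line from $0$ through $\hat p_k$ to $p_k^N$. By [6, (4.12)],

$$\Phi_k(0)-\Phi_k(p_k)\ge\tfrac12\|g_k\|\min\{\Delta_k,\|\hat p_k\|\},\qquad \|\hat p_k\|\ge\|g_k\|/\|J_k\|^2. \tag{2.1}$$

The step is *accepted*, and $x_{k+1}=x_k+p_k$, if it reduces $\psi$. Otherwise $x_{k+1}=x_k$. The iteration is *successful* if

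$$\psi(x_k)-\psi(x_k+p_k)\ge\rho\,[\Phi_k(0)-\Phi_k(p_k)]. \tag{2.2}$$

We choose $\Delta_{k+1}$ in $[\Delta_k,\min\{\mu\Delta_k,\bar\Delta\}]$ after a successful iteration, and in $[\rho_1\Delta_k,\rho_2\Delta_k]$ after an unsuccessful one. In either case

$$J_{k+1}=J_k+\theta_k\frac{[F(x_k+p_k)-F_k-J_kp_k]\,p_k^T}{\|p_k\|^2}, \tag{2.3}$$

where $|\theta_k-1|\le\hat\theta<1$ and $J_{k+1}$ is nonsingular. From now on "the hybrid method" means this algorithm, which has no special iterations.

We say that the update is *safeguarded* if, for a fixed $\sigma\in(0,\hat\theta]$,

$$|\det J_{k+1}|\ge\sigma|\det J_k|,\qquad \theta_k\le1+\sigma. \tag{2.4}$$

Powell's choice of $\theta_k$, as described in [6, (3.3)], has this property.

The two known theorems [6, Theorems 4.1 and 4.2] use the following hypothesis.

**(A)** $F$ is continuously differentiable on an open set $D$. The set $D$ contains every point within distance $\bar\Delta$ of a point of $\{x\in D:\|F(x)\|\le\|F_0\|\}$, and $\|F'\|\le\beta$ at all such points.

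Call iteration $k$ *short* if $\|\hat p_k\|>\Delta_k$. Since $\|p_k^N\|\ge\|\hat p_k\|$, the step is then $p_k=-\Delta_kg_k/\|g_k\|$. We always write

$$g_k=\gamma_ku_k,\qquad \|u_k\|=1,$$

where $\gamma_k$ may have either sign. For a short iteration we define

$$r_k=\int_0^1F'(x_k+tp_k)u_k\,dt,\qquad m_k=\langle F_k,r_k\rangle,\qquad \gamma_k'=(1-\theta_k)\gamma_k+\theta_km_k .$$

**LEMMA 2.1.** *If iteration $k$ is short, then $J_{k+1}=J_k+\theta_k(r_k-J_ku_k)u_k^T$, and*

$$\frac{\det J_{k+1}}{\det J_k}=\frac{\gamma_k'}{\gamma_k},\qquad g_{k+1}=\gamma_k'u_k+J_{k+1}^T(F_{k+1}-F_k).$$

*Proof.* The first formula is (2.3). The second follows from $\det(I+ab^T)=1+\langle a,b\rangle$ and $J_k^{-T}u_k=F_k/\gamma_k$. The third follows from $J_{k+1}^TF_k=\gamma_k'u_k$. ∎

Thus the update rescales the computed gradient but does not turn it. Only a change in the residual can do that. This fact lies behind both our positive and our negative results.

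*Example 2.2.* Let $F(\xi_1,\xi_2)=(1+\xi_2+\xi_1^2,\ \xi_1)$, which satisfies (A) and has $\det F'=-1$. Take $\rho_1=\rho_2=\frac12$, $\theta_k=1$, $x_0=0$ and $\Delta_0=\frac14$. Suppose that $x_k=0$ and

$$J_k=\begin{pmatrix}(-1)^k2\Delta_k&0\\1&1\end{pmatrix},$$

as we may arrange for $k=0$. Then $\|\hat p_k\|=2\Delta_k/(1+4\Delta_k^2)>\Delta_k$, so $p_k=(-1)^{k+1}\Delta_ke_1$. This step is rejected, and $J_{k+1}$ has the same form. Hence $x_k=0$ for all $k$, although $F'(0)^TF(0)=e_2$. The update is safeguarded for $\sigma\le\frac12$.

This example refutes the second theorem without special iterations, but it relies on the search line being exactly tangent to a level curve of $\psi$. The failure studied in Sections 4 and 5 needs no such coincidence.

## 3. Termination

In [6] the special iterations are used to bound $\{J_k\}$. We show that the matrices remain bounded by themselves for as long as the computed gradient is not small. The first part of the proof is in the spirit of Powell's [9] treatment of unbounded Hessian approximations.

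**LEMMA 3.1.** *Assume (A). Suppose that $\|g_k\|\ge\epsilon>0$ for $l\le k<l'$ and that $\|J_l\|_F\le\beta'$. Then*

$$\|J_k\|\le C\quad(l\le k<l'),\qquad \sum_{l\le k<l'}\Delta_k\le C\,[\Delta_l+\psi(x_l)-\psi(x_{l'})],$$

*where $C$ depends only on $\epsilon,\beta,\beta',\psi(x_0)$ and the parameters of the method.*

*Proof.* Put

$$Q_k=1+\max_{l\le j\le k}\|J_j\|_F^2,\qquad \delta_k=\min\{\Delta_k,1/Q_k\},\qquad h_k=\int_0^{\Delta_k}\min\Big\{1,\frac1{Q_kt}\Big\}dt.$$

The integrand is nonincreasing in $t$ and in $Q_k$, and it equals $\delta_k/\Delta_k$ at $t=\Delta_k$. Therefore $h_{k+1}-h_k$ is at most $(\mu-1)\delta_k$ after a successful iteration and at most $-(1-\rho_2)\delta_k$ after an unsuccessful one. By (2.1), a successful iteration reduces $\psi$ by at least $\delta_k/C$. Since $0\le h_k\le\Delta_k$, we obtain

$$\sum_{l\le k<l'}\delta_k\le C\,[\Delta_l+\psi(x_l)-\psi(x_{l'})]. \tag{3.1}$$

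We next bound $Q_k$. Let $R=2\beta/(1-\hat\theta)$, $\chi(t)=\min\{t,R\}^2$ and $e=p_k/\|p_k\|$. From (2.3),

$$\|J_{k+1}e\|\le\hat\theta\|J_ke\|+2\beta\le\max\{\|J_ke\|,R\}.$$

It follows that

$$\|J_{k+1}\|_F^2-\|J_k\|_F^2=\|J_{k+1}e\|^2-\|J_ke\|^2\le\chi(\|J_{k+1}e\|)-\chi(\|J_ke\|).$$

Hence $Q_{k+1}\le Q_k+R^2$, and the quantity $W_k=\|J_k\|_F^2-\chi(\|J_ku_k\|)$ satisfies $W_{k+1}-W_k\le2R^2$.

Let $k+1<l'$. If iteration $k$ is short, then $e=\pm u_k$, and Lemma 2.1 gives

$$\min_\pm\|u_{k+1}\pm u_k\|\le\sqrt2\,\beta\|J_{k+1}\|\Delta_k/\epsilon. \tag{3.2}$$

Since $\chi$ is Lipschitz continuous,

$$W_{k+1}-W_k\le\chi(\|J_{k+1}u_k\|)-\chi(\|J_{k+1}u_{k+1}\|)\le CQ_k\Delta_k.$$

If the iteration is not short, then $Q_k\Delta_k\ge\epsilon$. In both cases

$$W_{k+1}-W_k\le C\min\{1,Q_k\Delta_k\}=CQ_k\delta_k .$$

Thus $Q_k\le C+C\sum_{l\le j<k}Q_j\delta_j$ for $k<l'$. Gronwall's inequality and (3.1) bound $Q_k$. Then $\Delta_k\le C\delta_k$, and (3.1) completes the proof. ∎

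**THEOREM 3.2.** *If (A) holds, then the hybrid method either stops at a zero of $F$ or satisfies $\liminf\|J_k^TF(x_k)\|=0$.*

*Proof.* Otherwise $\|g_k\|\ge\epsilon>0$ for all $k$. By Lemma 3.1, $\{J_k\}$ is bounded and $\sum\Delta_k<\infty$. So $\{x_k\}$ converges to some $x^*$, which lies in $D$ by (A), and all late iterations are short.

Put $e_k=\|[J_k-F'(x^*)]u_k\|$. Lemma 2.1 and (3.2) give

$$\begin{aligned}\|[J_{k+1}-F'(x^*)]u_k\|&\le\hat\theta e_k+2\|r_k-F'(x^*)u_k\|,\\ e_{k+1}&\le\|[J_{k+1}-F'(x^*)]u_k\|+C\Delta_k.\end{aligned} \tag{3.3}$$

By the continuity of $F'$ we have $e_{k+1}\le\hat\theta e_k+o(1)$, and so $e_k\to0$. Consequently $\psi(x_k+p_k)-\Phi_k(p_k)=o(\Delta_k)$, whereas $\Phi_k(0)-\Phi_k(p_k)\ge\epsilon\Delta_k/2$. All late iterations are therefore successful, which contradicts $\Delta_k\to0$. ∎

## 4. The Iteration Near a Fold

In this section and the next, $n\ge2$.

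*Definition 4.1.* Let $G$ be $C^2$ near $\bar x$, and put $f=G(\bar x)$ and $A=G'(\bar x)$. The point $\bar x$ is a *fold* if there is a unit vector $v$ such that

$$Av=0,\qquad \operatorname{rank}[A,\,b]=n,\qquad\text{where } b=G''(\bar x)(v,v).$$

The fold is *convex* if $K=\langle f,b\rangle>0$.

Folds are the generic singular points of mappings of $R^n$ into itself. The number $K$ is the second derivative of $\frac12\|G\|^2$ along $v$. Any fold of $G$ is a convex fold of $G-y$ for all $y$ in an open half-space.

For a convex fold we set

$$\Pi=I-bf^T/K,\qquad M=\Pi A.$$

Then $\Pi$ is the projection onto $f^\perp$ along $b$, the range of $M$ is $f^\perp$, and $Mv=0$. Hence $MM^T$ maps $f^\perp$ onto itself, and its least eigenvalue $\lambda$ there is positive.

The method leaves $\Delta_k$ free within an interval. We shall assume that this freedom is used with some randomness.

*Definition 4.2.* The step-bounds are *diffuse*, with constant $B$, if the following holds whenever $k\ge1$ and $\mu\Delta_{k-1}\le\bar\Delta$. Given everything computed before $\Delta_k$, including $x_k$ and $J_k$, the ratio $\Delta_k/\Delta_{k-1}$ has a probability density bounded by $B$.

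For instance, the ratio may be uniform on $[1.99,2]$ after a success and on $[0.49,0.5]$ after a failure. The intervals can be arbitrarily narrow.

We need one estimate for updates whose directions turn little.

**LEMMA 4.3.** *Let $Z_{i+1}=Z_i+\theta_i(a_i-Z_iu_i)u_i^T$ for $i<k$, where $|\theta_i-1|\le\hat\theta$, $\|a_i\|\le a$, and the unit vectors $u_i$ satisfy $\sum_{i<k}\|u_{i+1}-u_i\|\le\frac14$. Then $\|Z_k\|\le4\|Z_0\|+4a/(1-\hat\theta)$.*

*Proof.* Let $\zeta=\max_{i\le k}\|Z_i\|$ and $P_i=I-u_iu_i^T$. Then

$$\begin{aligned}\|Z_{i+1}u_{i+1}\|&\le\hat\theta\|Z_iu_i\|+2a+\zeta\|u_{i+1}-u_i\|,\\ \|Z_{i+1}P_{i+1}\|&\le\|Z_iP_i\|+\zeta\|u_{i+1}-u_i\|.\end{aligned}$$

Iterating and adding gives $\zeta\le2\|Z_0\|+2a/(1-\hat\theta)+\zeta/2$. ∎

The mechanism of the next theorem is as follows. The method minimizes $\psi$ along the line with direction $u_k$, and in doing so it scales the whole of $g_k$ toward zero. The line turns only in response to $F'(x_k)u_k$. Near a fold it turns toward the null vector, where this response vanishes. Occasionally $\gamma_k'$ is very small by accident and the line turns too far. The randomness is used only to show that such accidents are rare.

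The theorem contains four scale factors so that it covers both applications in Section 5. On a first reading one may take $\tau=\omega=1$ and $\ell\ll\epsilon\ll1$.

**THEOREM 4.4.** *Fix the data $f,A,v,b$ of a convex fold, the parameters of the method, and constants $B$ and $C_0\ge1$. There are positive constants $\Gamma,C_*,\eta_0$ with the following property. Let $0<\eta\le\eta_0$, $\epsilon,\tau,\omega\in(0,1]$ and $\ell>0$ satisfy*

$$\Gamma\ell\omega\le\eta\epsilon,\qquad \epsilon\tau\le\eta\omega,\qquad \Gamma^2\tau\ell^2\le1,\qquad \Gamma\tau\ell\le\bar\Delta. \tag{4.1}$$

*Let $F$ be $C^2$ near the ball $\|x-x_0\|\le\Gamma\tau\ell$. For all $x$ in this ball and all unit vectors $u$ with $\|u-v\|\le\Gamma\ell\omega$, suppose that*

$$\begin{gathered}\|F(x)-f\|\le\eta,\qquad \tau\|F'(x)u\|^2\le\eta^2,\qquad \omega\|F'(x)\|\le C_0,\\ \|\Pi F'(x)-M\|\le\eta\epsilon,\quad \|\tau F''(x)(u,u)-b\|\le\eta,\quad \tau\|\Pi F''(x)(u,u)\|\le\eta\omega.\end{gathered} \tag{4.2}$$

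*Suppose also that*

$$\begin{gathered}\max\{\|u_0-v\|,\ \|\Pi F'(x_0)u_0\|,\ \|\Pi J_0u_0\|\}\le C_0\ell\omega,\qquad \|F'(x_0)u_0\|\le C_0\ell,\\ \|\Pi J_0-\epsilon M\|\le\eta\epsilon,\qquad \tau\|J_0\|^2\le\eta^2,\qquad \Delta_0\le C_0\tau\min\{\ell,|\gamma_0|\}.\end{gathered} \tag{4.3}$$

*If the update is safeguarded and the step-bounds are diffuse with constant $B$, then with probability at least $1-C_*\eta$ all iterations are short, $\sum\Delta_k\le\Gamma\tau\ell$, and $g_k\to0$.*

*Proof.* The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on the quantities fixed in the first sentence of the theorem. In particular, they do not depend on $\Gamma$. We take $\eta$ as small as necessary.

Choose signs so that $\langle u_{k+1},u_k\rangle\ge0$, and put

$$\begin{gathered}d_k=\Delta_k/\tau,\qquad s_k=-\operatorname{sign}(\gamma_k)d_k,\qquad \varphi_k=\|u_{k+1}-u_k\|/\omega,\qquad\varphi_{-1}=0,\\ t_k=\langle F_k,F'(x_k)u_k\rangle,\qquad z_k=\Pi F'(x_k)u_k,\qquad w_k=\Pi J_ku_k-z_k,\\ U_k=d_k+(\|z_k\|+\|w_k\|)/\omega .\end{gathered}$$

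A short iteration has $p_k=\tau s_ku_k$. For such an iteration let

$$Y_k=\epsilon\tau d_k/|\gamma_k'|,$$

and let $\chi_k$ be $1$ if the step is accepted and $0$ if it is rejected.

Call the index $k$ *regular* if

$$d_0+(1+\mu)\sum_{i<k}d_i\le\Gamma\ell,\qquad \frac{\|u_0-v\|}{\omega}+\sum_{i<k}\varphi_i\le\Gamma\ell, \tag{4.4}$$

and every iteration $i<k$ is short and satisfies

$$(1+Y_i)U_i\le\Gamma\ell. \tag{4.5}$$

For regular $k$, (4.2) applies to $u_k$ and to the trial segment, whichever permissible value $\Delta_k$ takes.

*The matrices.* Let $k$ be regular. Apply Lemma 4.3 to $J_i$ with $a_i=r_i$, and to $\Pi J_i-\epsilon M$ with $a_i=\Pi r_i-\epsilon Mu_i$. In the second case $\|a_i\|\le C\eta\epsilon$, because $Mv=0$ and $\|u_i-v\|\le\eta\epsilon$. We obtain

$$\|J_k\|\le C\eta/\sqrt\tau,\qquad \Pi J_k=\epsilon M+O(\eta\epsilon). \tag{4.6}$$

Since $h-\Pi h=b\langle f,h\rangle/K$ and $\|F_k-f\|\le\eta$, every vector $h$ satisfies

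$$h=\Pi h+O(|\langle F_k,h\rangle|+\eta\|\Pi h\|). \tag{4.7}$$

The matrix $N_k=J_k(I-u_ku_k^T)$ has $N_k^TF_k=0$. Hence (4.6) and (4.7) give

$$N_k=\epsilon M+O(\eta\epsilon). \tag{4.8}$$

*One iteration.* Let $k$ be regular and let iteration $k$ be short. By (4.2),

$$m_k=t_k+\tfrac12Ks_k+O(\eta d_k),\qquad \Pi r_k=z_k+O(\eta\omega d_k). \tag{4.9}$$

By Lemma 2.1 the safeguard says that $|\gamma_k'|\ge\sigma|\gamma_k|$. Therefore

$$|\gamma_k|+|m_k|\le C|\gamma_k'|,\qquad \tau d_k|\gamma_k'|\le C\tau\,\Gamma\ell\,\eta/\sqrt\tau\le C\eta. \tag{4.10}$$

The trial step changes $\psi$ by

$$\psi(x_k+p_k)-\psi(x_k)=\tau s_km_k+\tfrac12\Delta_k^2\|r_k\|^2. \tag{4.11}$$

If the step is accepted, then $m_k$ has the sign of $\gamma_k$, and so $\gamma_k'/\gamma_k>1-\theta_k\ge-\sigma$. The safeguard then shows that $\gamma_k'$ also has the sign of $\gamma_k$.

Now assume (4.5) for $i=k$ as well. For an accepted step, Lemma 2.1 gives

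$$g_{k+1}=\gamma_k'[(1-\kappa)u_k-q],\qquad \kappa=\frac{Y_k}{\epsilon}\langle J_{k+1}u_k,r_k\rangle,\qquad q=\frac{Y_k}{\epsilon}N_k^Tr_k,$$

where $q\perp u_k$. By (4.7), (4.9) and (4.10), both $\|J_{k+1}u_k\|$ and $\|r_k\|$ are at most $C(\omega U_k+|\gamma_k'|)$. Thus

$$|\kappa|\le C(Y_k\omega^2U_k^2/\epsilon+\tau d_k|\gamma_k'|)\le C\eta .$$

Moreover, $r_k=z_k+O(|m_k|+\eta\|z_k\|+\eta\omega d_k)$, and $Y_k|m_k|\le C\epsilon\tau d_k\le C\eta\omega d_k$. By (4.8),

$$q=Y_kM^Tz_k+O(E_k),\qquad E_k=\chi_k\eta\,[Y_k\|z_k\|+(1+Y_k)\omega d_k].$$

In particular, $\|q\|\le C\eta$ by (4.5). A rejected step has $g_{k+1}=\gamma_k'u_k$. So in both cases

$$\gamma_{k+1}=(1+O(\eta))\gamma_k',\qquad u_{k+1}-u_k=-\chi_kY_kM^Tz_k+O(E_k). \tag{4.12}$$

Changing first $x_k$ and $J_k$, and then $u_k$, we deduce from (4.2), (4.6) and (4.9) that

$$\begin{aligned}z_{k+1}&=(I-\chi_kY_kMM^T)z_k+O(E_k),\\ \|w_{k+1}\|&\le\hat\theta\|w_k\|+C\omega(\eta d_k+\varphi_k),\\ t_{k+1}&=t_k+\chi_kKs_k+O(\eta d_k+\varphi_k).\end{aligned} \tag{4.13}$$

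*Two consecutive iterations.* We claim that if $k$ is regular and iteration $k$ is short, then

$$d_k\le C(|m_k|+|\gamma_k|+\varphi_{k-1}). \tag{4.14}$$

For $k=0$ this follows from (4.3). For $k\ge1$, (4.9) and (4.13) give

$$m_k-m_{k-1}=\tfrac12K(s_k\pm s_{k-1})+O(\eta d_k+\varphi_{k-1}).$$

The plus sign applies if step $k-1$ was accepted, and then $s_k$ and $s_{k-1}$ have the same sign. The minus sign applies if it was rejected, and then $d_k\le\rho_2d_{k-1}$. In either case $|s_k\pm s_{k-1}|\ge(1-\rho_2)d_k$. Since $|m_{k-1}|\le C|\gamma_k|$ by (4.10) and (4.12), the claim follows.

*A decreasing quantity.* Let $k$ be regular, and let iteration $k$ be short and satisfy (4.5). If the step is accepted, then $m_ks_k<0$, so (4.9) gives

$$|t_k|-|t_k+Ks_k|=\min\{2|m_k|,Kd_k\}+O(\eta d_k).$$

If the iteration is successful, then (2.1), (2.2) and (4.11) give $|m_k|\ge\rho|\gamma_k|/2$. By (4.14) the minimum above is then at least $cd_k-C\varphi_{k-1}$, while $d_{k+1}\le\mu d_k$. If the iteration is unsuccessful, then $d_{k+1}\le\rho_2d_k$. Hence, for a sufficiently small constant $c_1>0$, we have in all cases

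$$|t_{k+1}|+c_1d_{k+1}\le|t_k|+c_1d_k-cd_k+C_1(\varphi_k+\varphi_{k-1}). \tag{4.15}$$

Call the iteration *tame* if $Y_k\le\bar Y=\|M\|^{-2}$, and *wild* otherwise. Since $z_k\in f^\perp$, (4.12) and (4.13) show that a tame iteration satisfies

$$\|z_{k+1}\|\le(1-\tfrac12\lambda\chi_kY_k)\|z_k\|+C\eta\omega d_k,\qquad \varphi_k\le C(\chi_kY_k\|z_k\|/\omega+\eta d_k). \tag{4.16}$$

Define

$$V_k=|t_k|+c_1d_k+(C_1+1)\varphi_{k-1}+(\|w_k\|+C_2\|z_k\|)/\omega .$$

We combine (4.13), (4.15) and (4.16). First choose $C_2\ge1$ so large that the decrease of $\|z_k\|$ absorbs the multiples of $\varphi_k$, up to terms $O(\eta d_k)$. Then take $\eta$ so small that $-cd_k$ absorbs all such terms. For a tame iteration the result is

$$V_{k+1}\le V_k-c\Big(d_k+\varphi_k+\varphi_{k-1}+\frac{\|w_k\|+\chi_kY_k\|z_k\|}{\omega}\Big). \tag{4.17}$$

For a wild iteration, (4.12) and (4.13) give the cruder bound

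$$V_{k+1}+d_k+\varphi_k\le CY_kV_k. \tag{4.18}$$

Note also that $U_k\le CV_k$, and that $V_0\le C\ell$ by (4.3).

*The induction.* Put

$$H_k=\sum_{i<k,\ i\text{ wild}}(Y_i^2V_i)^{1/4}.$$

Let $\bar k$ be the first index with $H_{\bar k+1}>\ell^{1/4}$, and let $\bar k=\infty$ if there is none. We show that for every finite $k\le\bar k$ the index $k$ is regular, iteration $k$ is short, and

$$V_k+\sum_{i<k}(d_i+\varphi_i)\le C_3\ell. \tag{4.19}$$

This also shows that the quantities defining $\bar k$ exist.

Assume the assertion for all smaller indices. Since $H_k\le\ell^{1/4}$, the sum of $Y_i^2V_i$ over wild $i<k$ is at most $\ell$. Therefore $(1+Y_i)U_i\le C(1+C_3)\ell$ for all $i<k$, which gives (4.5) if $\Gamma$ is large. We may thus sum (4.17) and (4.18) over $i<k$. This yields (4.19), with a constant $C_3$ determined only by those two inequalities, by $\bar Y$ and by the bound on $V_0$. For large $\Gamma$, (4.4) follows, and so $k$ is regular. We now fix such a $\Gamma\ge1$.

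Iteration $k$ is short if $\Delta_k\|J_ku_k\|^2<|\gamma_k|$. By (4.6) and (4.7),

$$\frac{\Delta_k\|J_ku_k\|^2}{|\gamma_k|}\le C\,\frac{\tau d_k}{|\gamma_k|}\,\omega^2V_k^2+C\tau d_k|\gamma_k|\le C\,\frac{\omega^2}{\epsilon}\cdot\frac{\epsilon\tau d_k}{|\gamma_k|}V_k^2+C\eta .$$

The factor $\epsilon\tau d_k/|\gamma_k|$ is at most $C_0$ if $k=0$, and at most $2\mu Y_{k-1}$ otherwise. If iteration $k-1$ is tame, then $Y_{k-1}V_k^2\le C\ell^2$ by (4.19). If it is wild, the same bound holds because

$$Y_{k-1}V_k^2\le CY_{k-1}^3V_{k-1}^2\le C(Y_{k-1}^2V_{k-1})^2.$$

So the displayed ratio is at most $C\ell^2\omega^2/\epsilon+C\eta\le C\eta<1$. The induction is complete.

*Wild iterations are rare.* Call $k\ge1$ *exposed* if step $k-1$ was accepted and $Y_{k-1}\ge\sigma\bar Y/(2\mu)$.

Every wild index $k\le\bar k$ is exposed. Indeed, $|\gamma_k'|\le\eta d_k/\bar Y$, so (4.10) and (4.14) force $\varphi_{k-1}>0$. Thus $k\ge1$ and step $k-1$ was accepted. Also $Y_k\le(2\mu/\sigma)Y_{k-1}$, by the safeguard and (4.12).

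Next we show that

$$\sum_{k\le\bar k,\ k\text{ exposed}}V_k^{1/4}\le C\ell^{1/4}. \tag{4.20}$$

By (4.18), the terms $V_k^{1/4}$ with $k\le\bar k$ and $k-1$ wild have sum at most $C\ell^{1/4}$. This also bounds the total increase of $V_k^{1/4}$ up to index $\bar k$, and hence its total decrease. If $k$ is exposed and $k-1$ is tame, then $|\gamma_{k-1}'|\le Cd_{k-1}$, and so $|t_{k-1}|\le Cd_{k-1}$ by (4.9) and (4.10). Now (4.17) gives $V_k\le(1-c)V_{k-1}$, so that $V_k^{1/4}\le C(V_{k-1}^{1/4}-V_k^{1/4})$. This proves (4.20).

Condition on the history $\mathcal H_k$ preceding the choice of $\Delta_k$. It determines whether $k\le\bar k$ and whether $k$ is exposed; suppose that both hold. As a function of $s_k$, the number $m_k$ has derivative

$$\int_0^1t\,\langle F_k,\tau F''(x_k+t\tau s_ku_k)(u_k,u_k)\rangle\,dt\ge K/4 .$$

If $Y_k\ge y$, then $|m_k|\le C\eta d_{k-1}/y$ by (4.10), whatever the value of $\theta_k$. This confines $d_k/d_{k-1}$ to an interval of length $C\eta/y$ determined by $\mathcal H_k$. Since the step-bounds are diffuse,

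$$P(Y_k\ge y\mid\mathcal H_k)\le C\eta/y,\qquad\text{and so}\qquad E\big(Y_k^{1/2}\mathbf 1_{\{Y_k>\bar Y\}}\mid\mathcal H_k\big)\le C\eta .$$

Given $\mathcal H_k$, the choice of $\Delta_k$ changes $V_k$ by a factor of at most $\mu/\rho_1$. Therefore

$$E(H_{k+1}-H_k\mid\mathcal H_k)\le C\eta\,E(V_k^{1/4}\mid\mathcal H_k).$$

Summing over exposed $k\le\bar k$ and using (4.20), we get $E(H_{\bar k+1})\le C\eta\ell^{1/4}$. Markov's inequality gives $P(\bar k<\infty)\le C_*\eta$.

*The limit.* Suppose that $\bar k=\infty$. Then all iterations are short, and (4.4) shows that $\sum\Delta_k\le\Gamma\tau\ell$ and that $\{x_k\}$ and $\{u_k\}$ converge. So $\{m_k\}$ has a limit $m^*$. Lemma 2.1 and (4.6) give

$$\gamma_{k+1}-m^*=(1-\theta_k)(\gamma_k-m^*)+o(1),$$

and hence $\gamma_k\to m^*$. If $m^*\ne0$, the ratio of actual to predicted reduction would tend to one. All late iterations would then be successful, which contradicts $\Delta_k\to0$. Thus $g_k\to0$. ∎

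## 5. Convergence to Nonstationary Points

We now verify the hypotheses of Theorem 4.4 in two situations. Neighborhoods of mappings are taken in the $C^2$ norm on a closed ball about $\bar x$.

**THEOREM 5.1.** *Let $\bar x$ be a convex fold of $G$ with $\bar g=G'(\bar x)^TG(\bar x)\ne0$. Fix the parameters of the method, a constant $B$, and $\alpha\in(0,1)$. Then there are a neighborhood $\mathcal N$ of $G$, a nonempty open set $\mathcal U$ of pairs $(x_0,J_0)$, and a number $\Delta^*>0$ with the following property.*

*Let $F\in\mathcal N$, $(x_0,J_0)\in\mathcal U$ and $0<\Delta_0\le\Delta^*$. If the update is safeguarded and the step-bounds are diffuse with constant $B$, then with probability at least $1-\alpha$ the iterates converge to a point $x^*$, and*

$$\|x^*-\bar x\|\le\alpha,\qquad J_k^TF(x_k)\to0,\qquad \|F'(x^*)^TF(x^*)\|\ge\tfrac12\|\bar g\|. \tag{5.1}$$

*Proof.* Apply Theorem 4.4 with $\tau=\omega=1$ and $C_0=\|A\|+1$. Choose $\eta\le\min\{\eta_0,1\}$ with $C_*\eta\le\alpha$, and put

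$$\epsilon=\frac{\eta}{2+2\|M\|},\qquad x_0=\bar x,\qquad J_0=\epsilon M+\frac{\ell}{K}bv^T,\qquad \Delta^*=\frac\ell2 .$$

The matrix $J_0$ maps $v^\perp$ onto $f^\perp$ and maps $v$ outside $f^\perp$, so it is nonsingular. Also $J_0^Tf=\ell v$ and $\Pi J_0=\epsilon M$. Thus $u_0=v$ and $\gamma_0=\ell$.

As $(x,u)\to(\bar x,v)$, we have $G'(x)u\to0$, $\Pi G'(x)\to M$ and $G''(x)(u,u)\to b$, while $\Pi b=0$. So for small $\ell$, conditions (4.1)–(4.3) hold strictly for $F=G$. The first and third inequalities in (5.1) then hold strictly throughout the ball $\|x-x_0\|\le\Gamma\ell$. All these inequalities persist under small changes of $F$, $x_0$ and $J_0$, and the result follows from Theorem 4.4. ∎

The matrix $J_0$ in this proof is a poor approximation to the Jacobian. If the fold is sharp enough, even the exact Jacobian leads to failure. Any fold can be sharpened by a change of units in one variable. For this purpose put

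$$G_\tau(x)=G(\bar x+S_\tau(x-\bar x)),\qquad S_\tau=I+(\tau^{-1/2}-1)vv^T.$$

**THEOREM 5.2.** *Under the hypotheses of Theorem 5.1, and for every sufficiently small $\tau>0$, there are a neighborhood $\mathcal N$ of $G_\tau$, a nonempty open set $X\subset R^n$, and $\Delta^*>0$ such that the conclusion of Theorem 5.1 holds whenever*

$$F\in\mathcal N,\qquad x_0\in X,\qquad J_0=F'(x_0),\qquad 0<\Delta_0\le\Delta^*.$$

*Proof.* Take $\bar x=0$. As $\tau\to0$, Taylor's theorem and $Av=0$ give

$$G_\tau(\tau\xi)\to f,\qquad G_\tau'(\tau\xi)\to A+\langle v,\xi\rangle bv^T,\qquad \tau G_\tau''(\tau\xi)(u,u)\to\langle v,u\rangle^2b, \tag{5.2}$$

uniformly for bounded $\xi$ and $u$. For a large number $\ell$, put

$$\epsilon=1,\qquad \omega=\ell^{-2},\qquad x_0=\tau\ell v,\qquad \Delta^*=\tau\ell .$$

Then $J_0=G_\tau'(x_0)$ tends to $A+\ell bv^T$, which is nonsingular by the definition of a fold. Moreover $g_0\to\bar g+\ell Kv$ and $\Pi J_0\to M$, and $\bar g\perp v$. In the limit, therefore,

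$$\|u_0-v\|+\|Mu_0\|=O(1/\ell)=O(\ell\omega),\qquad \|J_0u_0\|=O(\ell),\qquad \gamma_0\ge\ell K.$$

So there is a $C_0$, independent of $\ell\ge1$, for which the inequalities in (4.3) that involve $C_0$ hold strictly once $\tau$ is small. This $C_0$ determines $\Gamma$, $C_*$ and $\eta_0$. Choose $\eta$ as in the previous proof.

Next fix $\ell\ge1$ so large that

$$\Gamma/\ell<\eta,\qquad (\Gamma/\ell)^2\|b\|<\eta,\qquad \ell^{-2}\big(\|A\|+(\Gamma+1)\ell\|b\|\big)<1.$$

By (5.2) and $\Pi b=0$, all of (4.1)–(4.3) hold strictly for small $\tau$. The true gradient at $\tau\xi$ tends to $\bar g+\langle v,\xi\rangle Kv$, whose norm is at least $\|\bar g\|$. So the first and third inequalities in (5.1) hold strictly on the ball $\|x-x_0\|\le\Gamma\tau\ell$. These strict inequalities persist under small changes of $F$ and $x_0$, and Theorem 4.4 applies. ∎

The failure has nothing to do with local minima of $\psi$.

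*Example 5.3.* Let

$$G(\xi_1,\xi_2)=(\xi_1^3-3\xi_1\xi_2+1,\ \xi_2+3).$$

The level sets of $\|G\|$ are compact, and $G$ has exactly one zero, at which $G'$ is nonsingular. The Jacobian is singular only on the parabola $\xi_2=\xi_1^2$, where

$$\partial\psi/\partial\xi_2=6\xi_1^4+\xi_1^2-3\xi_1+3>0.$$

Thus the zero is the only stationary point of $\psi$. With special iterations, every convergent run finds it [6, Theorem 4.2].

On the parabola, however, $v=e_1$, $b=6\xi_1e_1$ and $K=6\xi_1(1-2\xi_1^3)$. Every point of the arc $0<\xi_1<2^{-1/3}$ is therefore a convex fold to which Theorems 5.1 and 5.2 apply.

The theorems also apply at every point $(\xi_1,0)$ with $\xi_1>0$ for the mapping $(\xi_1,\ 10\xi_1/(\xi_1+0.1)+2\xi_2^2)$. This is the example with which Powell [7] motivated the hybrid method.

## 6. Confirming the Stopping Test

The preceding results show that the computed gradient always becomes small, but that it cannot be trusted when it does. We now show that this is the only time at which extra function values are needed. The idea is not new. Powell's program [8] recomputes the Jacobian before it reports a stationary point, and Scheinberg and Toint [10] confine their geometry steps in a similar way.

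Keep a tolerance $\nu$, initially positive. If $\|g_k\|<\nu\|F_k\|$ at the start of an iteration, perform a *refresh* as follows.

1. Replace $J_k$ by a nonsingular matrix within $\Delta_k$ of the forward difference Jacobian with increment $\Delta_k$.
2. Recompute $g_k$, and replace $\nu$ by $\min\{\nu,\|g_k\|/(2\|F_k\|)\}$.

The method is otherwise unchanged.

**THEOREM 6.1.** *Assume (A). If the hybrid method with refreshes generates a sequence converging to $x^*\in D$, then $F'(x^*)^TF(x^*)=0$.*

*Proof.* Suppose that $g^*=F'(x^*)^TF(x^*)\ne0$. A successful Newton step multiplies $\psi$ by at most $1-\rho$, so there are only finitely many such steps. As in [6], it follows that $\Delta_{k+1}\le\max\{\rho_2\Delta_k,\mu\|x_{k+1}-x_k\|\}$ for large $k$. Hence $\Delta_k\to0$.

By Theorem 3.2 there are infinitely many refreshes. Along the refresh indices $l$ we have $J_l\to F'(x^*)$ and $g_l\to g^*$. So $\nu$ is bounded away from zero, and the gradients used for the steps satisfy $\|g_k\|\ge\epsilon$ for some $\epsilon>0$.

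Let $l<l'$ be consecutive refresh indices, and let $l\to\infty$. By Lemma 3.1, the matrices $J_k$ with $l\le k<l'$ are uniformly bounded, and $\sum_{l\le k<l'}\Delta_k\to0$. These iterations are therefore short. By (3.2), $u=u_{l'-1}$ is within $o(1)$ of $\pm g^*/\|g^*\|$. By (3.3), the matrix $J_{l'}$ satisfies $[J_{l'}-F'(x^*)]u\to0$ before it is replaced. At that moment

$$\|g_{l'}\|\ge|\langle F_{l'},J_{l'}u\rangle|\to\|g^*\|.$$

But the refresh at $l'$ requires $\|g_{l'}\|<\frac12\|g_l\|$, and $\frac12\|g_l\|\to\frac12\|g^*\|$. This is a contradiction. ∎

## 7. Concluding Remarks

The question in [6] thus has different answers for its two theorems. Theorem 4.1 of that paper holds without special iterations. Theorem 4.2 does not, and it cannot be recovered by assuming that the mapping and the initial data are generic.

Only short iterations occur in Sections 4 and 5. The results there apply equally to any step that reduces to $-\Delta_kg_k/\|g_k\|$ when $\hat p_k$ lies outside the trust region, such as the double dogleg and truncated conjugate gradient steps. They do not apply to the MINPACK code [5], which recomputes the Jacobian after repeated failures.

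The randomness can be fixed in advance. Suppose that the step-bounds are generated from a sequence of independent uniform variables. By Fubini's theorem, some value of this sequence gives a deterministic rule that fails on a fraction at least $1-\alpha$ of any given bounded open subset of $\mathcal U$. We have not proved Theorems 5.1 and 5.2 for exact halving of the step-bound, or without the safeguard (2.4).

Finally, the stable failure found here requires a singular Jacobian nearby, while Example 2.2 requires an exact tangency. It remains open whether the hybrid method converges to a zero for generic data when the level set is compact and $F'$ is nonsingular on it.
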